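# Curvature and the Eigenstructure of Three-dimensional Maxwell's Equations with Strongly Coupled Pasteur Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bloch eigenvalue problem for three-dimensional Maxwell's equations in a crystal made of a dielectric and a Pasteur medium, both homogeneous and nondispersive, with a smooth interface. When the chirality $\gamma$ exceeds its critical value $\gamma_*$, the problem is indefinite. Its eigenstructure has been analyzed for Yee's scheme on a fixed grid. We treat the differential operator itself and find that curvature decides its behavior.

Call the problem *tame* if its resolvent exists and grows at most polynomially outside a logarithmic neighborhood of the real axis. For all $\gamma>\gamma_*$, with at most five exceptions, we prove that the problem is tame if and only if $\gamma$ avoids an explicit interval and every component of the interface is a round sphere or a plane along which the Bloch condition is nontrivial. In that case the root vectors are complete. In contrast, for all $\gamma>\gamma_*$ but one, a single non-umbilic point rules out a polynomial resolvent bound in every sector of the complex plane. For a lattice of circular rods, at the nonexceptional chiralities for which spheres are tame, we locate the eigenvalues in sectors away from the real axis up to a bounded error. They go to infinity in every direction.

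**Key words.** Maxwell's equations, Pasteur media, indefinite eigenvalue problem, umbilic surface, pseudospectrum, completeness.

**AMS subject classifications.** 35P10, 35P20, 35Q61, 47A10.

## 1 Introduction

In a chiral material, an electric field induces a magnetization and a magnetic field induces a polarization. The simplest model is the Pasteur medium. With unit permeability, its constitutive relations and Maxwell's equations read
$$
B=H-\iota\gamma E,\quad D=\varepsilon E+\iota\gamma H,\qquad \nabla\times E=\iota\omega B,\quad \nabla\times H=-\iota\omega D .
$$
Let $\Lambda\subset\mathbb R^3$ be a lattice. We divide the cell $\mathbb R^3/\Lambda$ into two open sets $\Omega_i,\Omega_o$ whose common boundary $\Gamma$ is a nonempty compact $C^\infty$ surface. The medium in $\Omega_i$ has constant permittivity $\varepsilon_i>0$ and chirality $\gamma\ge0$. The medium in $\Omega_o$ has constant permittivity $\varepsilon_o>0$ and no chirality. For $u=(E,\iota H)^{\mathrm T}$ the equations become
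$$
T(\omega)u:=\nabla\times u-\omega Nu=0,\qquad
N_i=\begin{bmatrix}\gamma&1\\ \varepsilon_i&\gamma\end{bmatrix},\quad
N_o=\begin{bmatrix}0&1\\ \varepsilon_o&0\end{bmatrix},
\tag{1.1}
$$
where $N=N_i$ in $\Omega_i$ and $N=N_o$ in $\Omega_o$. For a fixed $\boldsymbol k\in\mathbb R^3$ we impose the Bloch condition $u(x+\boldsymbol a)=e^{2\pi\iota \boldsymbol k\cdot \boldsymbol a}u(x)$, $\boldsymbol a\in\Lambda$.

If $\gamma<\gamma_*:=\sqrt{\varepsilon_i}$, then $L=N^{-1}\nabla\times$ is self-adjoint in the energy inner product, whatever the shape of the medium. Chern et al. [5] developed a fast eigensolver for this case. If $\gamma>\gamma_*$, the energy is indefinite; see [16] for a physical discussion of strong chirality. Huang et al. [11] found nonreal eigenvalues in this regime numerically. Liang, Guo, Huang, Li and Lin [12] analyzed how these emerge from Jordan blocks at infinity of the Yee matrix pair, with the aim of supporting such computations. Their analysis is on a fixed grid. It does not tell us where the spectrum of (1.1) lies, how sensitive it is, or whether the modes are complete.

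We address these questions. We call (1.1) **tame** if there are $K,M$ such that
$$
\|T(\omega)^{-1}\|\le K(1+|\omega|)^M\qquad\text{whenever }|\Im\omega|\ge K\log(2+|\omega|).
\tag{1.2}
$$
By Chazarain's theorem [4], this holds exactly when $\iota\partial_tu=Lu$ is well posed in the sense of distributions, forward and backward in time. It is a weak requirement, since it allows a finite loss of derivatives.

Section 2.1 defines a set $\mathcal E$ of at most five chiralities, an element $\gamma_1\in\mathcal E$, and a bounded open interval $\mathcal J$, possibly empty. They depend only on $\varepsilon_i,\varepsilon_o$. If $\varepsilon_i\ge\varepsilon_o$, neither $\mathcal E$ nor $\mathcal J$ meets $(\gamma_*,\gamma_*+\sqrt{\varepsilon_o})$. For $\gamma>\gamma_*$ we prove the following.

- **(a)** Let $\gamma\notin\mathcal E$. The problem is tame if and only if $\gamma\notin\mathcal J$ and every component of $\Gamma$ is a round sphere or a nonresonant plane (Theorem 3.3). A plane is *nonresonant* if $\boldsymbol k\cdot\boldsymbol a\notin\mathbb Z$ for some $\boldsymbol a\in\Lambda$ parallel to it.
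- **(b)** In the tame case of (a), the nonzero spectrum is discrete and the root vectors are complete (Theorem 3.1).
- **(c)** If $\gamma\ne\gamma_1$ and the principal curvatures differ at one point of $\Gamma$, then no open sector admits a polynomial resolvent bound at infinity (Theorem 3.2). Smoothness is needed only near that point.
- **(d)** For a lattice of circular rods and $\gamma\notin\mathcal E\cup\mathcal J$, every open sector contains infinitely many eigenvalues. In sectors away from the real axis we determine them up to a bounded error (Theorem 3.4).

Thus, just beyond the critical chirality, a crystal of balls is tame, and an arbitrarily small smooth deformation to any other shape destroys this.

The mechanism is as follows. For $\gamma>\gamma_*$ both eigenvalues of $N_i$ are positive. As a result, a flat interface carries a decaying solution at normal incidence for *every* nonreal $\omega$. Two small effects compete to remove this degeneracy. A tangential wave vector $\eta$ contributes a term of size $|\eta|^2/|\omega|^2$, and the principal curvatures contribute one of size $|\kappa_1-\kappa_2|/|\omega|$. The phase of the first term turns with the direction of $\eta$. So the two can cancel for any argument of $\omega$, unless $\kappa_1=\kappa_2$.

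For Maxwell's equations with sign-changing coefficients at a fixed frequency, see Nguyen and Sil [14]. The closest high-frequency results we know concern other problems. Petkov and Vodev [15] found eigenvalue-free regions for interior transmission eigenvalues of a ball. Colombini, Petkov and Rauch [6] found such regions for dissipative Maxwell boundary conditions. Their general theorem excludes impedance one, which also degenerates at normal incidence, and they treat that value for the ball. Superpolynomial resolvent growth is familiar for non-self-adjoint semiclassical operators [8]. Our reduced symbol (3.8) has the form of the scalar model of twisted bilayer graphene studied by Galkowski and Zworski [10].

**Notation.** We write $\iota=\sqrt{-1}$ and $\langle\tau\rangle=(1+\tau^2)^{1/2}$. The symbol $\|\cdot\|$ denotes an $L^2$ norm or the corresponding operator norm. We put $\|T(\omega)^{-1}\|=\infty$ if $T(\omega)$ is not invertible. Root vectors are elements of $\ker(L-\omega)^j$, with $\omega=0$ allowed. Sectors have their vertex at $0$. The positive constants $C,c$ may change from line to line and do not depend on the frequency or the mode.

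## 2 Preliminaries

### 2.1 The pencil and its parameters

From now on $\gamma>\gamma_*$. Let $\mathcal H$ be the space of $\mathbb C^3\otimes\mathbb C^2$-valued Bloch fields that are square integrable on a cell. The curl is self-adjoint on $\mathcal D=\{u\in\mathcal H:\nabla\times u\in\mathcal H\}$, which is the domain of $T(\omega)$ and $L$. If $X$ exchanges the two components of $\mathbb C^2$, then $N^{\mathrm T}=XNX$, so
$$
T(\omega)^*=XT(\bar\omega)X,\qquad \|T(\omega)^{-1}\|=\|T(\bar\omega)^{-1}\|.
\tag{2.1}
$$
Put
$$
n_0=\sqrt{\varepsilon_o},\quad n_1=\gamma-\gamma_*,\quad n_2=\gamma+\gamma_*,\quad G=\frac12\Big(\frac{\gamma_*}{n_0}+\frac{n_0}{\gamma_*}\Big)\ge1 .
$$
Then $N_o=n_0S_o$ and $N_i=\gamma I+\gamma_*S_i$, where $S_i,S_o$ are traceless and
$$
S_i^2=S_o^2=I,\qquad S_iS_o+S_oS_i=2GI.
\tag{2.2}
$$
So $N_o$ has eigenvalues $\pm n_0$ and $N_i$ has eigenvalues $n_1,n_2$. Define
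$$
a=\frac{G+1}{2n_1^2}-\frac{G-1}{2n_2^2}-\frac1{n_0^2},\qquad
b=\frac{G+1}{2n_1}-\frac{G-1}{2n_2}+\frac1{n_0}>0 .
\tag{2.3}
$$
As $\gamma$ increases from $\gamma_*$, the number $a$ decreases strictly from $+\infty$ to $-n_0^{-2}$. Let $\gamma_1$ be its zero, let $\gamma_2=\sqrt{2(\varepsilon_i+\varepsilon_o)}$, and let $\mathcal J$ be the open interval with end points $\gamma_1,\gamma_2$.

The set $\mathcal E$ consists of $\gamma_1,\gamma_2$ and those $\gamma>\gamma_*$ for which one of
$$
n_1=n_0,\qquad n_2=n_0,\qquad \frac{n_2^2}{n_0^2}-1=G^2\Big(\frac{n_2^2}{n_1^2}-1\Big)
\tag{2.4}
$$
holds. By monotonicity each equation has at most one solution. If $n_1<n_0$, then $a>0$, $\gamma<\gamma_2$, and the third equation fails. If $\varepsilon_i\ge\varepsilon_o$, then $n_2>n_0$. This justifies the claim in the introduction about $(\gamma_*,\gamma_*+n_0)$.

### 2.2 Localization at the interface

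Let $\varrho$ be the distance to $\Gamma$, and let $s$ be the signed distance, positive in $\Omega_o$. Fix a small collar $|s|<s_0$. Fix a smooth cutoff $\chi_0(s)$ supported in it and equal to $1$ for $|s|\le s_0/2$.

We also use two *model spaces*: $\mathbb R^3$ divided by one sphere $\Sigma$, and $\Sigma\times\mathbb R$ divided by a flat torus $\Sigma$. In each, one medium fills each side.

**Lemma 2.1.** *Let $\Im\omega\ge1$, $u\in\mathcal D$ and $f=T(\omega)u$.*

(a) *We have $\Im\omega\,\|\varrho u\|\le C(\|u\|+\|f\|)$.*

(b) *We have $\|u\|_{L^2(\varrho\ge s_0/2)}\le C\|f\|+Ce^{-c\Im\omega}\|u\|$. This also holds in the model spaces.*

(c) *Let $B\ge1$. Suppose that, for both Bloch vectors $\pm\boldsymbol k$, every $u\in\mathcal D$ supported in the collar satisfies $\|u\|\le B\|T(\omega)u\|$. If $Be^{-c\Im\omega}$ is sufficiently small, then $\|T(\omega)^{-1}\|\le CB$.*

*Proof.* On either side of $\Gamma$, decompose $u$ along the eigenvectors of $N$. Each component satisfies $\nabla\times u_j-\omega nu_j=f_j$ with $n\ne0$ real. Let $W\ge0$ be bounded, Lipschitz and zero on $\Gamma$. Then $Wu_j$, extended by zero, lies in the domain of the self-adjoint curl. Hence
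$$
|n|\,\Im\omega\,\|Wu_j\|\le\|Wf_j\|+\big\||\nabla W|\,u_j\big\|.
$$
The choice $W=\varrho$ gives (a).

For (b), take $W=e^{\lambda\min(\varrho,s_0/2)}-1$ with $\lambda=|n|\Im\omega/2$. Since $|\nabla W|\le\lambda(W+1)$, we get $\lambda\|Wu_j\|\le\|Wf_j\|+\lambda\|u_j\|$. Now divide by $\lambda\max W$.

For (c), apply the hypothesis to $\chi_0u$ and use (b). This gives
$$
\|u\|\le CB\big(\|f\|+e^{-c\Im\omega}\|u\|\big),
$$
so $\|u\|\le CB\|f\|$ for both $\pm\boldsymbol k$. Complex conjugation changes $(\omega,-\boldsymbol k)$ into $(\bar\omega,\boldsymbol k)$. Thus $T(\bar\omega)$ is injective, and $T(\omega)$ is onto by (2.1). ∎

### 2.3 The tangential form of the equations

Identify vector fields with one-forms. In the collar write $u=v+w\,ds$ and $f=f_\parallel+f_\perp ds$, with $v$ and $f_\parallel$ tangential. Let $d$ be the tangential exterior derivative. Let $*_s$ be the Hodge star of the parallel surface at distance $s$, oriented so that a positive frame followed by $\partial_s$ is positive in $\mathbb R^3$. Then $T(\omega)u=f$ reads
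$$
*_sdv-\omega Nw=f_\perp,\qquad *_s(\partial_sv-dw)-\omega Nv=f_\parallel .
$$
Equivalently,
$$
w=(\omega N)^{-1}(*_sdv-f_\perp),
\tag{2.5}
$$
$$
\partial_sv+\omega N*_sv-(\omega N)^{-1}d*_sdv=\tilde f,\qquad \tilde f:=-*_sf_\parallel-(\omega N)^{-1}df_\perp .
\tag{2.6}
$$
The transmission condition is continuity of $v$ at $s=0$. These formulas hold for either choice of the sign of $s$.

### 2.4 Discreteness and completeness

The next lemma combines the boundary integral argument of Costabel and Stephan [7] with Agmon's method for completeness [1].

**Lemma 2.2.** *Let $\gamma\ne\gamma_2$, and suppose that $T(\omega_0)$ is invertible for some $\omega_0\neq0$. Then $(L-\omega)^{-1}$ is meromorphic on $\mathbb C$, and the nonzero spectrum consists of eigenvalues of finite algebraic multiplicity. If the problem is tame, the root vectors span a dense subspace of $\mathcal H$.*

*Proof.* The closed subspace $\mathcal H_0=\{u:\nabla\cdot Nu=0\}$ contains the range of $L$. For $u\in\mathcal D\cap\mathcal H_0$, Fourier series give $u=u_0+\nabla\phi$ with $u_0,\phi\in H^1$ and $\nabla\cdot u_0=0$. The function $\phi$ is harmonic off $\Gamma$, and
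$$
N_o\partial_s\phi|_+-N_i\partial_s\phi|_-=(N_i-N_o)\,u_0\cdot\nabla s\in H^{1/2}(\Gamma).
$$
Up to a constant, $\phi$ is a single layer potential with density $\rho\in H^{-1/2}(\Gamma)$. Thus $\partial_s\phi|_\pm=(\pm\frac12+\mathcal K)\rho$, where $\mathcal K:H^{-1/2}\to H^{1/2}$ is bounded because $\Gamma$ is smooth [13]. It follows that $(N_i+N_o)\rho\in H^{1/2}$.

Since $\det(N_i+N_o)=\gamma^2-\gamma_2^2\ne0$, we get $\rho\in H^{1/2}$, and $\phi$ is $H^2$ on each side. So $\mathcal D\cap\mathcal H_0$ embeds continuously in $H^1(\Omega_i)\oplus H^1(\Omega_o)$.

Let $L_0$ be the restriction of $L$ to $\mathcal H_0$. The resolvent at $\omega_0$ preserves $\mathcal H_0$. By the embedding, $R_0=(L_0-\omega_0)^{-1}$ has singular values $O(j^{-1/3})$. For $f\in\mathcal D$ and $\omega\ne0$ outside the discrete spectrum of $L_0$, the unique solution of $(L-\omega)u=f$ is
$$
u=\omega^{-1}\big[R_0(I-(\omega-\omega_0)R_0)^{-1}Lf-f\big].
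\tag{2.7}
$$
A general $f$ reduces to this case on subtracting $(L-\omega_0)^{-1}f$ from $u$. This proves the first assertion.

Now assume (1.2), with $M$ a positive integer. Let $g$ be orthogonal to all root vectors, and let $f$ be in the domain of $L^{M+1}$. The coefficients of the principal parts of $(L-\omega)^{-1}f$ are root vectors. Hence $\Phi(\omega)=((L-\omega)^{-1}f,g)$ is entire.

For $R_0$ in the fourth Schatten class, both $\det_4(I-\lambda R_0)$ and $\det_4(I-\lambda R_0)(I-\lambda R_0)^{-1}$ are entire and $O(e^{C|\lambda|^4})$ [9, §XI.9]. By (2.7), $\Phi$ therefore has finite order. The identity
$$
(L-\omega)^{-1}f=-\sum_{j=0}^{M}\omega^{-j-1}L^jf+\omega^{-M-1}(L-\omega)^{-1}L^{M+1}f
$$
shows that $\Phi\to0$ along every nonreal ray. By the Phragmén–Lindelöf principle, $\Phi=0$. So $g$ is orthogonal to the domain of $L^{M+2}$, which is dense. ∎

## 3 Eigenstructure in the strongly coupled case

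### 3.1 Spheres and planes

Separation of variables for chiral planes and spheres is classical [2, 3]. We need estimates that are uniform in the mode and in the complex frequency.

Work in a model space, with $\Im\omega>0$. For a sphere of radius $R$ we take $s=r-R$, whichever medium is inside. Let $Y$ be a normalized eigenfunction of the Laplacian of $\Sigma$ with eigenvalue $-\tau^2<0$. On the sphere, $\tau=\nu/R$ with $\nu^2=\ell(\ell+1)$. On the plane, $Y$ is a multiple of $e^{\iota\eta\cdot x}$ and $\tau=|\eta|$. The fields of the *mode* $Y$ are
$$
u=\tau^{-1}\big(\alpha(s)\,dY+\beta(s)*dY\big)+w(s)Y\,ds .
$$
They reduce $T(\omega)$. Here $*_s=*$ does not depend on $s$ when it acts on one-forms. The homogeneous equation (2.6) becomes
$$
\alpha=-(\omega N)^{-1}\beta',\qquad \beta''+(\omega^2N^2-\tau_s^2)\beta=0,
\tag{3.1}
$$
with $\tau_s=\nu/r$ for the sphere and $\tau_s=\tau$ for the plane.

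Put $t=\tau^2/\omega^2\in\mathbb C\setminus[0,\infty)$ and
$$
c_j(t)=(1-t/n_j^2)^{1/2},\qquad \Re c_j>0,\qquad j=0,1,2.
$$
Also put $y_-(z)=zj_\ell(z)$, $y_+(z)=zh^{(1)}_\ell(z)$ and $m_\pm=\mp\iota y_\pm'/y_\pm$.

Consider an eigenvalue of $N$ of modulus $n_j$ on the side $\pm s>0$. The square integrable field has $\beta=e^{\pm\iota n_j\omega c_js}$ for the plane and $\beta=y_\pm(n_j\omega r)$ for the sphere. Set $x_j=c_j(t)$ in the first case and $x_j=m_\pm(n_j\omega R)$ in the second. The traces of square integrable solutions are then characterized by
$$
\alpha^\pm=\mp\iota Z_\pm\beta^\pm,\qquad
\{Z_+,Z_-\}=\Big\{x_0S_o,\ \tfrac{x_1+x_2}2I+\tfrac{x_2-x_1}2S_i\Big\}.
$$
By (2.2),
$$
\Delta_\tau(\omega):=-\det(Z_++Z_-)=x_0^2-x_1x_2+Gx_0(x_2-x_1).
\tag{3.2}
$$
The mode contains an eigenfunction of the model if and only if $\Delta_\tau(\omega)=0$. For the plane, (3.2) depends only on $t$, and we denote it by $\Delta(t)$.

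**Lemma 3.1.** *Let $\gamma\notin\mathcal E$. If $\gamma\in\mathcal J$, then $\Delta$ has a negative zero. If $\gamma\notin\mathcal J$, there is a finite, possibly empty, set $\mathcal Z\subset(0,\infty)\setminus\{n_0^2,n_1^2,n_2^2\}$ such that*
$$
|\Delta(t)|\ge c\,|t|\min\{1,\operatorname{dist}(t,\mathcal Z)\}.
$$

*Proof.* By conjugation it suffices to consider $\Im t\le0$. There the $c_j$ extend continuously with values in the closed first quadrant. The $n_j$ are distinct, so no sum of two different $c_j$ vanishes.

From $\Delta=(c_0-c_1)(c_0+c_2)+(G-1)c_0(c_2-c_1)$ we obtain
$$
\frac{\Delta(t)}t=\frac{c_0+c_2}{c_0+c_1}\,(A_0+A_1F),\qquad F=\frac{c_0}{c_0+c_2}\cdot\frac{c_0+c_1}{c_1+c_2},
$$
where $A_0=n_1^{-2}-n_0^{-2}\ne0$ and $A_1=(G-1)(n_1^{-2}-n_2^{-2})\ge0$. Moreover,
$$
\lim_{t\to0}\frac{\Delta(t)}t=a,\qquad \lim_{t\to\infty}\frac{\Delta(t)}t=\frac{\gamma_2^2-\gamma^2}{n_0^2n_1n_2}.
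\tag{3.3}
$$
Both limits are nonzero. They have opposite signs exactly when $\gamma\in\mathcal J$, and then $\Delta$ has a negative zero.

Let $\gamma\notin\mathcal J$. The first factor of $F$ is zero or has argument in $(-\pi/2,\pi/2)$. The second has argument in $[-\pi/2,\pi/2]$. So $F$ is never negative, and $\Delta/t$ has no zeros unless $A_0<0<A_1$.

In the remaining case $n_0<n_1<n_2$. For $\Im t<0$ we then have
$$
0<\arg c_2<\arg c_1<\arg c_0<\pi/2 .
$$
Both factors of $F$ have argument in $(0,\pi/2)$, so $\Im F>0$ and all zeros are real.

At $t=n_0^2,n_1^2,n_2^2$, the values of $\Delta$ are $-c_1c_2$, $c_0(c_0+Gc_2)$ and $c_0(c_0-Gc_1)$. They are nonzero because none of (2.4) holds. Across any other real point, $F$ continues holomorphically. If $F$ is real at such a point, then $F'\neq0$ there, since $\Im F>0$ on a half-disc.

Hence the zeros are simple and finite in number, and $F$ is strictly monotone on $(-\infty,0]$. The limits (3.3) have the same sign, so there is no negative zero. The bound follows by compactness. ∎

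For $t_0>0$, each of $\tau/\omega\pm\sqrt{t_0}$ has modulus at least $\sqrt{t_0}\,\Im\omega/|\omega|$, and one has modulus at least $\sqrt{t_0}$. Thus $|t-t_0|\ge t_0\Im\omega/|\omega|$. For $\gamma\notin\mathcal E\cup\mathcal J$ we conclude that
$$
|\Delta(t)|\ge c\,|t|\,\Im\omega/|\omega| .
\tag{3.4}
$$

The next lemma compares spheres with planes. Related estimates for $J_\nu'/J_\nu$ were obtained in [15] from Airy expansions. A short direct proof is in the Appendix.

**Lemma 3.2.** *Let $\ell\ge1$, $\Im z>0$ and $\mu(z)=(1-\nu^2/z^2)^{1/2}$ with $\Re\mu>0$. Then $m_\pm$ are holomorphic, and*
$$
|m_\pm(z)-\mu(z)|\le1/\Im z .
$$
*If also $|\mu(z)|\ge\delta>0$ and $\Im z\ge1$, then*
$$
|m_\pm(z)-\mu(z)|\le C\big(\nu^2|z|^{-3}+e^{-c\Im z}\big),
$$
*where $C,c$ depend only on $\delta$.*

**Lemma 3.3.** *Let $\Im\omega\ge1$. In a model space, every $u\in H(\mathrm{curl})$ of the mode $Y$ satisfies*
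$$
|\Delta_\tau(\omega)|\,\|u\|\le C|\omega|\langle\tau\rangle^2\|T(\omega)u\| .
$$
*For the plane, $C$ depends only on $\varepsilon_i,\varepsilon_o,\gamma$.*

*Proof.* Let $f=T(\omega)u$, and let $N_\pm$ be the value of $N$ on the side $\pm s>0$. Solve $(\nabla\times-\omega N_\pm)u_\pm=f$ on the whole model space. Diagonalizing $N_\pm$ shows that $u_\pm$ exist, belong to the same mode, and satisfy $\|u_\pm\|_{H(\mathrm{curl})}\le C|\omega|\|f\|$.

The field $U_\pm=u-u_\pm$ solves the homogeneous equation on its side. Denote its trace by $(\alpha^\pm,\beta^\pm)$.

The tangential trace is bounded from $H(\mathrm{curl})$ to $H^{-1/2}(\mathrm{curl}_\Sigma)$ [13]. On the mode, the norm of the latter space is equivalent to
$$
[\alpha,\beta]=\langle\tau\rangle^{-1/2}|\alpha|+\langle\tau\rangle^{1/2}|\beta| .
$$
For the plane the trace constant is absolute. So the jumps $\alpha_0=\alpha^+-\alpha^-$ and $\beta_0=\beta^+-\beta^-$ satisfy $[\alpha_0,\beta_0]\le C|\omega|\|f\|$.

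We have $(Z_++Z_-)\beta^\pm=\iota\alpha_0\pm Z_\mp\beta_0$, and $|Z_\pm|\le C\langle\tau\rangle$ by Lemma 3.2. Cramer's rule gives
$$
|\Delta_\tau(\omega)|\,[\alpha^\pm,\beta^\pm]\le C\langle\tau\rangle^2[\alpha_0,\beta_0].
$$
Finally, apply Green's formula to a component $U$ of $U_\pm$ with $\nabla\times U=\omega nU$. It gives $2|n|\Im\omega\|U\|^2=|\int_\Sigma U\wedge\bar U|$. Hence $\|U_\pm\|\le C[\alpha^\pm,\beta^\pm]$, and the lemma follows. ∎

**Theorem 3.1.** *Let $\gamma>\gamma_*$ and $\gamma\notin\mathcal E\cup\mathcal J$. Suppose that every component of $\Gamma$ is a sphere or a nonresonant plane. Then (1.2) holds with $M=4$. The nonzero spectrum consists of isolated eigenvalues of finite multiplicity, and the root vectors span a dense subspace of $\mathcal H$.*

*Proof.* Let $\Im\omega\ge K\log(2+|\omega|)$ with $K$ large. We claim that, for a sphere,
$$
|\Delta_\tau(\omega)-\Delta(t)|\le\tfrac12|\Delta(t)| .
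$$
Note that $\mu(n_j\omega R)=c_j(t)$. Fix $\delta>0$ smaller than half the distance from $\mathcal Z\cup\{0\}$ to $\{n_0^2,n_1^2,n_2^2\}$.

Suppose first that $\operatorname{dist}(t,\mathcal Z\cup\{0\})\ge\delta$. Then $|\Delta(t)|\ge c(1+|t|)$ by Lemma 3.1. The first bound of Lemma 3.2 gives $|\Delta_\tau-\Delta|\le C(1+|t|)^{1/2}/\Im\omega$, which proves the claim in this case.

Otherwise the $c_j(t)$ are bounded and bounded away from zero. The second bound of Lemma 3.2 gives
$$
|\Delta_\tau-\Delta|\le C\big(|t|/|\omega|+e^{-c\Im\omega}\big)\le C|t|/|\omega| ,
$$
because $|t|\ge c|\omega|^{-2}$ and $K$ is large. The claim now follows from (3.4).

Consequently $|\Delta_\tau(\omega)|\ge c\tau^2|\omega|^{-3}$ in both models. On a sphere or a nonresonant plane, $\tau$ is bounded away from zero. Lemma 3.3 therefore gives $\|u\|\le C|\omega|^4\|T(\omega)u\|$ on each mode.

The modes are orthogonal. They exhaust all fields except the radial fields $w(r)\,dr$ of the spherical model, on which $T(\omega)=-\omega N$. So the estimate holds for all fields supported in the collar of $\Gamma$. The hypotheses are unchanged by $\boldsymbol k\mapsto-\boldsymbol k$. After increasing $K$, Lemma 2.1(c) and (2.1) give (1.2). Lemma 2.2 gives the rest. ∎

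### 3.2 The behavior near a non-umbilic point

Again let $s>0$ in $\Omega_o$. Near a point where $\kappa_1\ne\kappa_2$, there is a smooth oriented orthonormal principal coframe $e^1,e^2$. The Euclidean metric is
$$
ds^2+(1+s\kappa_1)^2(e^1)^2+(1+s\kappa_2)^2(e^2)^2 .
$$
Thus $*_se^1=\frac{1+s\kappa_2}{1+s\kappa_1}e^2$ and $*_se^2=-\frac{1+s\kappa_1}{1+s\kappa_2}e^1$. With $e^\pm=e^1\pm\iota e^2$ and $*'=\partial_s*_s|_{s=0}$, this gives
$$
*_0e^\pm=\mp\iota e^\pm,\qquad *'e^-=\iota(\kappa_1-\kappa_2)e^+ .
\tag{3.5}
$$

Let $h>0$ be small, and let $z$ range over a compact subset of $\{\Im z>0\}$. Let $\phi$ be a real smooth function on this part of $\Gamma$, and write $\xi=d\phi=\xi_1e^1+\xi_2e^2$. Substitute
$$
\omega=z/h^2,\qquad s=h^2\sigma,\qquad v=e^{\iota\phi/h}V(x,\sigma).
$$
Equation (2.6) becomes $P(h)V=h^2e^{-\iota\phi/h}\tilde f$, where
$$
P(h)=\partial_\sigma+zN*_s-h^2(zN)^{-1}(\iota\xi\wedge{}+hd)*_s(\iota\xi\wedge{}+hd).
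\tag{3.6}
$$
Taylor's formula in $s$ gives $P(h)\sim P_0+h^2P_2+h^3P_3+\cdots$, with
$$
P_0=\partial_\sigma+zN*_0,\qquad P_2V=z\sigma N*'V+(zN)^{-1}\xi*_0(\xi\wedge V).
$$
For $j\ge2$, $P_j$ is a tangential differential operator whose coefficients are smooth in $x$ and polynomial in $\sigma$ on each half-line. In the collar, the remainder after $h^JP_J$ has coefficients $O(h^{J+1}\langle\sigma\rangle^{J+1})$.

Write $V=V_+e^++V_-e^-$ with $V_\pm\in\mathbb C^2$. The vectors $p=(1,-n_0)^{\mathrm T}$ and $p'=\frac12(1,-1/n_0)$ are right and left eigenvectors of $N_o$ for $-n_0$, and $p'p=1$. Define
$$
g(\sigma)=e^{-\iota z\sigma N}p\;e^-,\qquad \mathcal L(V)=\int_{\mathbb R}p'e^{-\iota z\sigma N}V_+\,d\sigma .
\tag{3.7}
$$
Both $g$ and the kernel of $\mathcal L$ decay exponentially at both ends. The decay as $\sigma\to-\infty$ uses $n_1,n_2>0$, which is where strong coupling enters.

**Lemma 3.4.** *For fixed $x$, the operator $P_0:H^1(\mathbb R)\to L^2(\mathbb R)$ has kernel $\mathbb Cg$ and range $\ker\mathcal L$. Moreover,*
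$$
q:=\mathcal L(P_2g)=\frac{a(\xi_1-\iota\xi_2)^2+\iota b(\kappa_1-\kappa_2)z}{4z^2}.
\tag{3.8}
$$

*Proof.* By (3.5), $P_0$ acts on $V_\pm$ as $\partial_\sigma\mp\iota zN$. On each half-line it has constant coefficients and no imaginary characteristic root, so the inhomogeneous equation is solvable there.

The values at $0$ of the decaying homogeneous solutions form the space $\{V_+=0\}$ for $\sigma<0$. For $\sigma>0$ they form $\{p'V_+=0,\ V_-\in\mathbb Cp\}$. These spaces intersect in $\mathbb Cp\,e^-$, and their sum has codimension one. So the kernel is $\mathbb Cg$ and the range has codimension one. The integrand of $\mathcal L(P_0V)$ is $\partial_\sigma(p'e^{-\iota z\sigma N}V_+)$, so the range is $\ker\mathcal L$.

Since $p'S_ip=-G$, we have $p'N_i^{-j}p=\frac{G+1}2n_1^{-j}-\frac{G-1}2n_2^{-j}$. Integrating over the two half-lines and using (2.3), we find
$$
\int p'N^{-1}e^{-2\iota z\sigma N}p\,d\sigma=\frac{p'(N_o^{-2}-N_i^{-2})p}{2\iota z}=-\frac a{2\iota z},
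$$
$$
\int \sigma\,p'Ne^{-2\iota z\sigma N}p\,d\sigma=\frac{p'(N_o^{-1}-N_i^{-1})p}{(2\iota z)^2}=\frac b{4z^2}.
$$
The $e^+$ component of $\xi*_0(\xi\wedge e^-)$ is $-\frac\iota2(\xi_1-\iota\xi_2)^2$. Together with (3.5), this gives (3.8). ∎

Thus $q$ is a nonvanishing multiple of $z-Q(x,\xi)$, where
$$
Q(x,\xi)=\frac{\iota a\,(\xi_1-\iota\xi_2)^2}{b\,(\kappa_1-\kappa_2)} .
\tag{3.9}
$$
If $a\ne0$, then $Q(x,\cdot)$ maps the real covectors onto $\mathbb C$. We also fix the source profile
$$
\Psi(\sigma)=-2\iota zn_0\,e^{\iota zn_0\sigma}\,\mathbf 1_{\sigma>0}\;p\,e^+ .
$$
It is holomorphic in $z$ and satisfies $\mathcal L(\Psi)=1$.

**Theorem 3.2.** *Let $\gamma>\gamma_*$ and $\gamma\ne\gamma_1$. Suppose that the interface is smooth near a point $x_0$ at which $\kappa_1\ne\kappa_2$. Elsewhere $\Omega_i$ need only be measurable. Then, for every $\boldsymbol k$, every open disc $D\subset\mathbb C$ and every $M$,*
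$$
\sup_{\omega\in\lambda D}\|T(\omega)^{-1}\|\ge\lambda^M\qquad\text{for all sufficiently large }\lambda .
$$

*Proof.* By (2.1), after passing to a smaller disc, it suffices to bound the supremum over $\lambda\overline D$ when $\overline D\subset\{\Im z>0\}$. Put $h=\lambda^{-1/2}$.

Choose $\phi$ so that $Q(x_0,d\phi(x_0))$ is the center of $D$. Choose a smooth function $\chi(x)\not\equiv0$ supported so close to $x_0$ that $Q(x,d\phi(x))\in D$ on its support. Then $q\ne0$ for $x\in\operatorname{supp}\chi$ and $z\in\partial D$.

*Step 1: an approximate solution for $z\in\partial D$.* We seek $V=\sum_{j=0}^Jh^jV^{(j)}$ satisfying
$$
P_0V^{(j)}=\delta_{j2}\,\chi\Psi-\sum_{l=2}^jP_lV^{(j-l)},\qquad 0\le j\le J .
\tag{3.10}
$$
We work with functions which, on each half-line, are finite sums of terms $A(x,z)\sigma^me^{\iota zn|\sigma|}$. Here $n=n_0$ for $\sigma>0$ and $n\in\{n_1,n_2\}$ for $\sigma<0$. The coefficient $A$ is smooth and vanishes for $x\notin\operatorname{supp}\chi$.

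The operators $P_l$, $l\geq 2$, preserve this class. If $F$ is in the class and $\mathcal L(F)=0$, then $P_0W=F$ has a unique solution in the class that is continuous at $\sigma=0$ and has $p'W_-(0)=0$. This follows by solving on the two half-lines and matching, as in Lemma 3.4.

Write $V^{(j)}=\theta_j(x,z)g+W^{(j)}$, with $W^{(0)}=W^{(1)}=0$. Since $P_2$ involves no derivatives, the solvability condition for (3.10) at order $j\ge2$ is
$$
q\,\theta_{j-2}=\delta_{j2}\,\chi-\mathcal L(P_2W^{(j-2)})-\sum_{l=3}^j\mathcal L(P_lV^{(j-l)}).
$$
This determines $\theta_{j-2}$, and (3.10) then determines $W^{(j)}$. Set $\theta_{J-1}=\theta_J=0$. In particular, $V^{(0)}=\chi g/q$.

Put $v=\chi_0e^{\iota\phi/h}V$ and $u(z)=v+(\omega N)^{-1}(*_sdv)\,ds$. This field is piecewise smooth, has continuous tangential part, and is supported near $x_0$. It therefore defines an element of $\mathcal D$ for every $\boldsymbol k$.

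The terms containing $\chi_0'$ are exponentially small. By (2.5), (2.6) and (3.10),
$$
T(z/h^2)u(z)=f_0(z)+r(z),\qquad f_0=\chi_0\chi e^{\iota\phi/h}*_s\Psi,\qquad \|r(z)\|\le C_Jh^{J-1},
$$
uniformly on $\partial D$. The source $f_0$ is holomorphic on the whole upper half-plane.

*Step 2: a contour integral.* Suppose that $\|T(z/h^2)^{-1}\|\le h^{-2M}$ on $\overline D$. Then $T(z/h^2)^{-1}f_0(z)$ is holomorphic there, and Cauchy's theorem gives
$$
\Big\|\oint_{\partial D}u\,dz\Big\|=\Big\|\oint_{\partial D}T(z/h^2)^{-1}r\,dz\Big\|\le C_Jh^{J-1-2M}.
$$
On the other hand, the residue theorem gives
$$
\oint_{\partial D}V^{(0)}dz=\frac{8\pi\,\chi\,Q^2}{b(\kappa_1-\kappa_2)}\;g\big|_{z=Q}.
$$
This is a nonzero function of $(x,\sigma)$ that does not depend on $h$. Since $ds=h^2d\sigma$, the tangential part of $\oint u\,dz$ has norm at least $ch$ for small $h$. If $J>2M+2$, the two bounds contradict each other for all small $h$. ∎

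### 3.3 The classification

**Theorem 3.3.** *Let $\Gamma$ be smooth, $\gamma>\gamma_*$ and $\gamma\notin\mathcal E$. Then (1.1) is tame if and only if $\gamma\notin\mathcal J$ and every component of $\Gamma$ is a round sphere or a nonresonant plane.*

*Proof.* Sufficiency is Theorem 3.1. Suppose that the problem is tame. Theorem 3.2, with $D$ a small disc about $\iota$, shows that every point of $\Gamma$ is umbilic. A complete connected totally umbilic surface in $\mathbb R^3$ is a sphere or a plane, so each component is of one of these types. Two cases remain to be excluded.

If a component is a resonant plane, then $u=e^{-\iota\omega sN}p\,e^-$ satisfies the Bloch condition along it. By (2.6), it is an eigenfunction of the model for every $\omega$ with $\Im\omega>0$.

If $\gamma\in\mathcal J$, let $t_0<0$ be a zero of $\Delta$. A planar model has the eigenvalues $\iota\tau|t_0|^{-1/2}$. For a spherical model, Lemma 3.2 shows that $\Delta_\tau(\tau\zeta)\to\Delta(\zeta^{-2})$ as $\tau\to\infty$, locally uniformly in $\Im\zeta>0$. Hurwitz's theorem then gives eigenvalues $\tau(\iota|t_0|^{-1/2}+o(1))$.

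In either case, the model of some component has eigenfunctions $u$ with $|\omega|\to\infty$ and $\arg\omega\to\pi/2$. Transfer $\chi_0u$ to the crystal. Lemma 2.1(b) gives
$$
\|T(\omega)\chi_0u\|\le Ce^{-c|\omega|}\|\chi_0u\| ,
$$
which contradicts (1.2). ∎

### 3.4 The eigenvalues of a lattice of rods

Theorem 3.2 does not distinguish eigenvalues from points where the resolvent is merely very large. For rods we can find the eigenvalues.

Let $\Omega_i$ be one circular rod of radius $R$ per cell, with axis parallel to a primitive vector $\boldsymbol a\in\Lambda$. Distinct translates are assumed to have disjoint closures. Let $x_1$ be arc length around the rod and $x_2$ the axial coordinate. Then $e^j=dx_j$, $\kappa_1=1/R$ and $\kappa_2=0$. In the collar, $T(\omega)$ separates into the modes $e^{\iota\eta\cdot x}$ with
$$
\eta=\Big(\frac mR,\ \frac{2\pi(j+\boldsymbol k\cdot\boldsymbol a)}{|\boldsymbol a|}\Big),\qquad m,j\in\mathbb Z .
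$$
Following (3.9), define
$$
\omega_\eta=\frac{\iota aR}b(\eta_1-\iota\eta_2)^2 ,
\tag{3.11}
$$
and let $\mathcal W$ be the set of these numbers. It is the same for $\boldsymbol k$ and $-\boldsymbol k$. For $0<\delta<1$, let $\mathcal S_\delta=\{\omega:\Im\omega\ge\delta|\omega|\}$.

**Lemma 3.5.** *Let $\gamma\notin\mathcal E\cup\mathcal J$. For every $\delta$ there are $K_0,C$ such that*
$$
\|T(\omega)^{-1}\|\le\frac{C|\omega|}{\operatorname{dist}(\omega,\mathcal W)}
$$
*whenever $\omega\in\mathcal S_\delta$, $|\omega|\ge K_0$ and $\operatorname{dist}(\omega,\mathcal W)\ge K_0$.*

*Proof.* Note that $\operatorname{dist}(\omega,\mathcal W)\le C|\omega|$. By Lemma 2.1(c), it suffices to prove the corresponding a priori estimate for a field $u$ of one mode supported in the collar. Put $f=T(\omega)u$. Lemma 2.1(a) gives
$$
|\omega|\,\|su\|\le C(\|u\|+\|f\|).
\tag{3.12}
$$

*High modes, $|\eta|^2\ge K_1|\omega|$.* Regard $u$ as a one-form on the flat model $\Gamma\times\mathbb R$, with pencil $T_{\rm flat}$. The three-dimensional Hodge stars of the two metrics differ by $O(|s|)$. So (3.12) gives $\|T_{\rm flat}(\omega)u\|\le C(\|u\|+\|f\|)$.

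Rescale lengths so that $\Im\omega=1$, apply Lemma 3.3 and (3.4), and scale back. This gives
$$
\|u\|\le C\,\frac{1+|t|}{|t|\,|\omega|}\,\|T_{\rm flat}(\omega)u\|
\le C\Big(\frac1{|\omega|}+\frac1{K_1}\Big)(\|u\|+\|f\|).
$$
Fix $K_1$ large. Then $\|u\|\le C\|f\|$ for large $|\omega|$.

*Low modes, $|\eta|^2\le K_1|\omega|$.* Take $h$ with $\frac12\le h^2|\omega|\le2$, and use (3.6) with the bounded constant covector $\xi=h\eta$. Now $V$ depends only on $\sigma$. In this part we multiply all $L^2$ norms by $h^{-1}$, so that they are equivalent to norms in $L^2(d\sigma)$.

The equation reads $P_0V+h^2\tilde PV=h^2\tilde f$, where we omit the factor $e^{\iota\eta\cdot x}$. Here $\tilde P$ is a matrix function, and
$$
\|\tilde f\|\le C\|f\|,\qquad |\tilde P|\le C\langle\sigma\rangle,\qquad |\tilde P-P_2|\le Ch^2\langle\sigma\rangle^2 .
$$
Write $V=\theta g+W$ with $\theta=p'V_-(0)$. By Lemma 3.4 and (3.12),
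$$
\|W\|\le C\|P_0V\|\le Ch^2(\|u\|+\|f\|).
$$
Applying $\mathcal L$ to the equation gives $\mathcal L(\tilde PV)=\mathcal L(\tilde f)$. Since the kernel of $\mathcal L$ decays exponentially, it follows that
$$
|q\theta-\mathcal L(\tilde f)|\le Ch^2(\|u\|+\|f\|).
\tag{3.13}
$$
By (2.5) and the bound on $W$, we also have $\|u\|\le C(|\theta|+\|f\|)$ for small $h$. By (3.8), $|q|\ge ch^2|\omega-\omega_\eta|$. Hence
$$
\|u\|\le C\|f\|+\frac{C\big(|\omega|\,\|f\|+\|u\|\big)}{|\omega-\omega_\eta|}.
$$
For $K_0$ large, the term containing $\|u\|$ on the right is absorbed. ∎

**Theorem 3.4.** *Consider the lattice of rods, with $\gamma>\gamma_*$ and $\gamma\notin\mathcal E\cup\mathcal J$. The nonzero spectrum consists of isolated eigenvalues of finite multiplicity. For every $\delta\in(0,1)$ there is $C_\delta$ such that:*

(a) *every eigenvalue in $\mathcal S_\delta$ lies within $C_\delta$ of some $\omega_\eta$;*

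(b) *every $\omega_\eta\in\mathcal S_\delta$ lies within $C_\delta$ of an eigenvalue.*

*In particular, every open sector of $\mathbb C$ contains infinitely many eigenvalues.*

*Proof.* Discreteness and (a) follow from Lemmas 2.2 and 3.5.

For (b) it suffices to treat large $|\eta|$. Let $K\ge K_0$ be a large constant, where $K_0$ belongs to $\mathcal S_{\delta/2}$. We have
$$
|\omega_\eta-\omega_{\eta'}|=\frac{|a|R}b\,|\eta-\eta'|\,|\eta+\eta'| .
$$
So for large $|\eta|$, at most one other point of $\mathcal W$ lies within $5K$ of $\omega_\eta$. One of the circles of radii $K$ and $4K$ about $\omega_\eta$ therefore stays at distance at least $K$ from $\mathcal W$. Let $D$ be the closed disc that it bounds, and put $h=|\omega_\eta|^{-1/2}$. Lemma 3.5 gives
$$
\|T(\omega)^{-1}\|\le \frac C{Kh^2}\qquad\text{on }\partial D,
$$
with $C$ independent of $K$.

Suppose that $D$ contains no spectrum. Then
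$$
u(\omega)=T(\omega)^{-1}\big(\chi_0e^{\iota\eta\cdot x}*_s\Psi\big),\qquad z=h^2\omega,
$$
is holomorphic on $D$ with values in $\mathcal D$. Let $\theta(\omega)$ be the coefficient $p'V_-(0)$ of the $\eta$-mode of $\chi_0u$. It is a Fourier coefficient of the tangential trace, so it is holomorphic too.

The covector $h\eta$ has the fixed length $(b/(|a|R))^{1/2}$, so the derivation of (3.13) applies to this mode. Its source $\tilde f$ equals $\Psi$ for $|s|\le s_0/2$, and outside that set the kernel of $\mathcal L$ is exponentially small. In the rescaled norms, $\|u\|$ and $\|T(\omega)\chi_0u\|$ are at most $C+C/(Kh^2)$ on $\partial D$. Thus
$$
|q\theta-1|\le C/K+o(1)\qquad\text{on }\partial D,\quad\text{as }|\eta|\to\infty .
$$
For $K$ and then $|\eta|$ large, the right side is less than $1$. But $q\theta-1$ is holomorphic on $D$ and equals $-1$ at the center, where $q=0$. This contradicts the maximum principle and proves (b).

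Finally, the directions of the $\omega_\eta$ accumulate at every point of the unit circle as $|\eta|\to\infty$. So every open sector of the upper half-plane contains infinitely many eigenvalues. The lower half-plane follows from (2.1). ∎

## 4 An example

Take $\varepsilon_i=13$, as in [12], and $\varepsilon_o=1$. Then $\gamma_*\approx3.606$, and (2.3) becomes
$$
a=\frac{(\gamma+1)(\gamma+13)}{(\gamma^2-13)^2}-1,\qquad b=\frac{\gamma+7}{\gamma^2-13}+1 .
$$
Hence $\gamma_1\approx4.814$ and $\gamma_2=\sqrt{28}\approx5.292$. The range $\sqrt{13}<\gamma<\sqrt{13}+1$ avoids $\mathcal E\cup\mathcal J$ and contains the bifurcation values $\gamma\approx3.613$ and $3.614$ reported in [12]. Throughout this range, three standard crystals behave as follows.

1. **Disjoint balls.** The eigenvalues satisfy $|\Im\omega|\le K\log(2+|\omega|)$, and the root vectors are complete.
2. **Balls joined by spheroids**, the geometry of [11, 12]. Theorem 3.2 applies at any exposed non-umbilic point of a spheroid, regardless of the edges at the junctions. The problem is not tame for any Bloch vector.
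3. **Circular rods.** Eigenvalues go to infinity in every direction. For $\gamma=4$, those in $\mathcal S_\delta$ are $\frac{38}{21}\iota R(\eta_1-\iota\eta_2)^2+O(1)$.

## 5 Conclusions

Apart from at most five values of the chirality, we have determined which smooth two-phase crystals with a strongly coupled nondispersive Pasteur medium have a tame eigenvalue problem. Only spheres and nonresonant planes qualify, and only for $\gamma\notin\mathcal J$. At any non-umbilic point, curvature balances tangential oscillation at wave numbers of order $|\omega|^{1/2}$, and polynomial resolvent bounds fail in every sector. For rods, this balance produces an explicit two-parameter family of eigenvalues.

These results concern the differential operator, mainly at large $|\omega|$. They make no assertion about the Yee matrices or about the low-frequency collisions studied in [12]. The classification at the values in $\mathcal E$ remains open. So does the question of whether a generic nonspherical particle has actual eigenvalues in every sector.

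## Appendix. Proof of Lemma 3.2

The function $\psi(r)=y_\pm(zr)$ solves $-\psi''+\nu^2r^{-2}\psi=z^2\psi$. Multiply by $\bar\psi$, and integrate over $(0,1)$ for $y_-$ or over $(1,\infty)$ for $y_+$. This gives
$$
\mp\iota\,y_\pm'(z)\overline{y_\pm(z)}=\frac\iota z\int\Big(|\psi'|^2+\frac{\nu^2}{r^2}|\psi|^2\Big)dr-\iota z\int|\psi|^2dr .
$$
The right side has positive real part. So $y_\pm(z)\ne0$, and $m=m_\pm$ maps the upper half-plane holomorphically into the right half-plane. The Schwarz–Pick lemma gives $|m'|\le\Re m/\Im z$.

The equation $y_\pm''+\mu^2y_\pm=0$ gives
$$
(m-\mu)(m+\mu)=\pm\iota m' .
\tag{A.1}
$$
Since $|m+\mu|\ge\Re m$, the first bound follows.

For the second bound we may assume that $\Im z$ is large in terms of $\delta$. We have
$$
\mu(\zeta)^2=1-(z/\zeta)^2+(z/\zeta)^2\mu(z)^2 .
$$
So there is $\epsilon=\epsilon(\delta)\in(0,\frac12)$ such that $|\mu(\zeta)|\ge\delta/2$ for $|\zeta-z|\le\epsilon\Im z$. On this disc, $|\mu'|\le C\nu^2|z|^{-3}$, and the first bound gives $|m+\mu|\ge\delta/2$.

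Let $E(r)$ be the maximum of $|m-\mu|$ on $|\zeta-z|\le r$. By (A.1) and Cauchy's estimate for $(m-\mu)'$,
$$
E(r)\le\tfrac12E(r+4/\delta)+C\nu^2|z|^{-3}\qquad\text{if }r+4/\delta\le\epsilon\Im z .
$$
Iterate this $\lfloor\epsilon\delta\Im z/4\rfloor$ times, starting from $r=0$, and use $E\le2/\Im z$ in the last term. This gives the second bound. ∎
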